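\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\bu}{\mathbf u}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Wl}{\underline W}
\newcommand{\Wu}{\overline W}

\begin{document}

\title[Sensitivity of Avoidance Regions]
{Sensitivity of Avoidance Regions: Generic Stability for Round Control Sets
and Persistent Abnormal Maneuvers for Box Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

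\begin{abstract}
We study how the avoidance region of a vehicle with inertia depends on the data,
without any inward pointing condition. The dynamics is fully actuated of order
$k\ge2$, the obstacles are smooth time-dependent position constraints in general
position, and the initial and target sets are convex. If the control set is smooth
and strongly convex, then for almost every perturbation of the force no feasible
trajectory is abnormal. Feasibility is then restored at linear cost, and the avoidance
region is Lipschitz stable in the Hausdorff distance. The assumption on the control
set cannot be dropped from the first two conclusions. For the point mass car with
separate bounds on acceleration and yaw rate, we construct a $C^\infty$-open set of
scenarios, with fixed initial state, all of which have an abnormal trajectory.
\end{abstract}

\maketitle

\noindent{\small{\bf Keywords:} collision avoidance, backward reachable sets,
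higher order state constraints, constraint qualification, genericity, chattering.}

\section{Motivation}

Xausa, Baier, Bokanowski and Gerdts \cite{XBBG} compute the states from which a car
can reach a target while avoiding moving obstacles. They expect the computed regions
to be accurate up to the mesh size, and they end by raising the question of the
sensitivity of these regions to small disturbances of the data. This paper addresses
that question.

In the Hamilton-Jacobi approach the region is a sublevel set of a Lipschitz value
function \cite{BFZ,HMFTH}. Errors in this function are well understood, but they do not
control errors in the set: when a bottleneck closes, a whole part of the region can
disappear at once. The usual remedy is an inward pointing condition \cite{Soner}. It
gives linear estimates for neighboring feasible trajectories \cite{FR,BFV} and first
order convergence of discretizations \cite{BCL}; see \cite{BBV} for its limitations
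and \cite{CKR} for higher order versions. Such conditions are not available for a car,
which cannot avoid an obstacle that it approaches too fast.

One may hope that stability holds for \emph{typical} data instead. In finite
dimensions this follows from Sard's theorem \cite{SR}. Here the unknown is a control
function, and Sard's theorem fails in infinite dimensions \cite{Kupka,LRT}. The
genericity theorems of \cite{CJT,BMN} concern problems without state constraints. With
position constraints the multipliers are measures, and contacts with the obstacles may
accumulate \cite{Robbins}. There is therefore no finite-dimensional shooting problem
to which transversality could be applied directly.

We show that the answer depends on the shape of the control set. Both results concern
fully actuated systems with inertia and constraints on the position.
\begin{itemize}
\item For a smooth strongly convex control set, such as a friction ellipse, and under
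the geometric assumptions of Section~2, almost every force field gives a scenario
without abnormal trajectories (Theorem~\ref{th:A}). Linear trajectory estimates and
Lipschitz stability of the avoidance region follow. This holds in every dimension and
for constraints of every order $k\ge 2$, with no assumption on the contact set.
\item For the car of \cite{XBBG}, whose control set is a box, there is a scenario with
two straight obstacles in which abnormal trajectories survive every small smooth
perturbation of the dynamics, the obstacles and the initial state
(Theorem~\ref{th:B}). Linear trajectory estimates fail on this open set of data.
\end{itemize}
We know of no earlier result of either kind for higher order state constraints. The
first proof adapts Federer's observation that sets of positive reach meet transversally
after almost every rigid motion \cite{Federer}. It also uses Minty's parametrization
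\cite{Minty} and the control of Hamiltonian flows by potentials (compare \cite{RR}).
The second proof uses the covering mechanism behind the blenders of Bonatti and
D\'iaz \cite{BD}; its conclusion is an analogue of Newhouse's persistent
tangencies \cite{Newhouse}.

Section~2 describes the models. Section~3 relates abnormal trajectories to stability
and states the main results. Round control sets are treated in Section~4, and the
scenario with box controls in Section~5. Section~6 lists what remains open.

\section{Problem setting and modelling}

\subsection{Presentation of the problem}
Let $d\ge1$, $k\ge2$ and $n=kd$. The vehicle has position $q\in\R^d$ and state
$z=(q,\dot q,\dots,q^{(k-1)})\in\R^n$. It obeys
\begin{equation}\label{eq:dyn}
 q^{(k)}=F(t,z)+G(t,z)u+A(t)q+b(t),\qquad u(t)\in U\subset\R^m,\quad t\in[0,T].
\end{equation}
The pair $\theta=(A,b)$ is a disturbance of the force. It belongs to the Banach space
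$\Theta$ of continuous functions on $[0,T]$ with $A(t)$ a symmetric $d\times d$ matrix
and $b(t)\in\R^d$. We abbreviate \eqref{eq:dyn} as $\dot z=f(t,z,u)$. We write
$\Pi z=q$, and $B:\R^d\to\R^n$ is the inclusion of the last block.

The vehicle starts in a set $Z$, has to satisfy $g_i(t,q(t))\le0$ for finitely many
indices $i$, and has to end in $\Omega=\{\varphi\le0\}$. All these data together form
a \emph{scenario}. A constraint is \emph{active} where it vanishes, $\nabla g_i$ is
the gradient in $q$, and $N_Z$, $N_\Omega$ are normal cones. We use four assumptions.
\begin{itemize}
\item[(H1)] $F$, $G$ and the $g_i$ are $C^\infty$, and $F,G$ are globally Lipschitz in
$z$. The sets $U$ and $Z$ are nonempty, compact and convex. The function
$\varphi:\R^n\to\R$ is convex and $\inf\varphi<0$.
\item[(H2)] At each $(t,q)$ the vectors $(\partial_tg_i,\nabla g_i)$ of the active
constraints are linearly independent.
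\item[(H3)] Let $z\in Z$, and let $\lambda_i\ge0$, not all zero, be indexed by the
constraints active at $(0,\Pi z)$. Then
$-\Pi^T\sum_i\lambda_i\nabla g_i\notin N_Z(z)$. The same holds at time $T$ with
$\Omega$ in place of $Z$.
\item[(H4)] $U$ is \emph{round}: $U=\{\gamma\le0\}$ with $\gamma\in C^\infty(\R^m)$,
$\nabla^2\gamma\ge I$ and $\min\gamma<0$.
\end{itemize}
Assumptions (H2) and (H3) do not involve the dynamics, and they allow gaps between
obstacles to open and close. If $Z$ and $\Omega$ are polyhedra, they hold after adding
almost any constants to the $g_i$, by Sard's theorem on space-time and on each face.
The set $Z$ may be a computational domain, a slice of it, or a single point.

\subsection{The point mass model}
The car of \cite{XBBG} is
\begin{equation}\label{eq:car}
 \dot x=v\cos\psi,\qquad \dot y=v\sin\psi,\qquad \dot\psi=w,\qquad \dot v=a,
\end{equation}
with control $u=(a,w)$. For $q=(x,y)$ it reads
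$\ddot q=a\,\dot q/|\dot q|+w\,\dot q^\perp$, which is \eqref{eq:dyn} with $k=d=2$.
The matrix $G$ is invertible for $v>0$; we cut it off smoothly near $v=0$ to
satisfy (H1). The friction circle model $|\ddot q|\le a_{\max}$ and fully actuated
rigid bodies also have $k=2$. Taking $(\dot a,\dot w)$ as the control in
\eqref{eq:car} gives $k=3$.

\subsection{Level set function and avoidance regions}
A \emph{maneuver} is a pair $\bu=(z_0,u)$ with $z_0\in Z$ and $u:[0,T]\to U$
measurable. Maneuvers form a convex set $\cM$, and we put
$\|\bu\|=|z_0|+\|u\|_\infty$. If $z$ is the trajectory of $\bu$, let
\[
 J(\bu)=\max\Big(\varphi(z(T)),\ \max_{i,t}g_i(t,q(t))\Big),\qquad
 \vartheta(z_0)=\min_uJ(z_0,u).
\]
The maneuver is \emph{feasible} if $J(\bu)\le0$. Set
$\cR_c=\{z_0\in Z:\vartheta(z_0)\le c\}$. Then $\cR_0$ is the \emph{avoidance region},
and $c<0$ corresponds to a safety margin.

With the weak$^*$ topology on controls, $\cM$ is compact and metrizable, and the
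trajectory depends continuously on $(\bu,\theta)$ in the uniform norm. Hence
\[
 \Theta_0=\{\theta:\ G\text{ has rank }d\text{ along every feasible trajectory}\}
\]
is open. It equals $\Theta$ if $G$ has rank $d$ everywhere. For \eqref{eq:car} it
contains every $\theta$ for which feasible trajectories stay above the cut-off speed.

\section{Regular scenarios and main results}

\begin{definition}
A feasible maneuver is \emph{abnormal} if there are finite measures $\mu_i\ge0$,
supported in $\{t:g_i(t,q(t))=0\}$, and a function $p$ of bounded variation, such that
$((\mu_i)_i,p(T+))\ne0$ and, with $\sigma=B^Tp$,
\begin{subequations}\label{eq:pmp}
\begin{gather}
 -dp=\partial_zf^Tp\,dt+\Pi^T\textstyle\sum_i\nabla g_i\,d\mu_i
   \quad\text{on }[0,T],\label{eq:adj}\\
 -p(0-)\in N_Z(z_0),\qquad p(T+)\in N_\Omega(z(T)),\\
 u(t)\text{ minimizes }\la\sigma(t),G(t,z(t))\,\cdot\,\ra\text{ over }U
   \text{ for a.e. }t.
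\end{gather}
\end{subequations}
A scenario is \emph{regular} if it has no abnormal maneuver.
\end{definition}

In a regular scenario the maximum principle is normal for every cost. The next
statement is a form of Robinson's stability theorem \cite{Robinson}.

\begin{prop}\label{prop:reg}
Assume (H1). A scenario is regular if and only if there are $\delta_0,L>0$ with the
following property. Whenever $J(\bu)\le\delta_0$ and $c\ge-\delta_0$, some
$\bu'\in\cM$ satisfies
\begin{equation}\label{eq:lin}
 J(\bu')\le c,\qquad \|\bu'-\bu\|\le L\,(J(\bu)-c)_+ .
\end{equation}
Regularity is preserved by small changes of $\theta$ in $\Theta$ and of $U$ in the
Hausdorff distance.
\end{prop}

\begin{proof}
For $\bu,\bu'\in\cM$ let $\dot\zeta=\partial_zf\,\zeta+BG(u'-u)$ and
$\zeta(0)=z_0'-z_0$, with coefficients evaluated along $\bu$. Put
\[
 J_\bu(\bu')=\max\Big(\varphi(z(T)+\zeta(T)),\
 \max_{i,t}\big(g_i+\la\nabla g_i,\Pi\zeta\ra\big)\Big).
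\]
This is convex in $\bu'$ and weak$^*$ continuous in $\bu$, and
\begin{equation}\label{eq:taylor}
 |J(\bu')-J_\bu(\bu')|\le C\|\bu'-\bu\|^2 .
\end{equation}
Every solution of \eqref{eq:adj} satisfies
\begin{equation}\label{eq:dual}
 \la p(T+),\zeta(T)\ra+\sum_i\int\la\nabla g_i,\Pi\zeta\ra d\mu_i
 =\la p(0-),z_0'-z_0\ra+\int_0^T\la\sigma,G(u'-u)\ra dt .
\end{equation}

We claim that a feasible $\bu$ is abnormal exactly when $\inf J_\bu\ge0$. If $\bu$ is
abnormal, the right side of \eqref{eq:dual} is nonnegative, whereas $J_\bu(\bu')<0$
would make the left side negative. Conversely, if $\inf J_\bu\ge0$, then $\zeta=0$
minimizes a continuous convex function on a convex subset of $C([0,T],\R^n)$, with
value $0$. Some subgradient is therefore nonnegative on this subset. By the formula for
the subdifferential of a maximum, it has the form of the left side of \eqref{eq:dual},
with $p(T+)\in\lambda\,\partial\varphi(z(T))$, $\lambda\ge0$,
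$\lambda\varphi(z(T))=0$ and $\lambda+\sum_i\mu_i([0,T])=1$. It is nontrivial because
$\inf\varphi<0$, and \eqref{eq:dual} gives \eqref{eq:pmp}.

If $\bu$ is abnormal, \eqref{eq:taylor} gives $J(\bu')\ge-C\|\bu'-\bu\|^2$ for all
$\bu'$, so \eqref{eq:lin} fails as $c\uparrow0$.

Suppose the scenario is regular. Since $\bu\mapsto\inf J_\bu$ is upper semicontinuous
and $\cM$ is compact, there is $\delta_0>0$ such that $\inf J_\bu<-3\delta_0$ whenever
$J(\bu)\le\delta_0$. Let $-\delta_0\le c<J(\bu)\le\delta_0$ and choose $\bu'$ with
$J_\bu(\bu')\le-3\delta_0$. Convexity and \eqref{eq:taylor} give
\[
 J(\bu+\lambda(\bu'-\bu))\le J(\bu)-\delta_0\lambda
 \qquad\text{for }0\le\lambda\le\lambda_0:=\min(1,\delta_0/C).
\]
Repeat this step with $\lambda=\min(\lambda_0,(J-c)/\delta_0)$ until $J\le c$. The step
sizes add up to at most $(J(\bu)-c)/\delta_0$, which proves \eqref{eq:lin}.

Finally, let $(\theta_j,U_j)\to(\theta,U)$ have abnormal maneuvers $\bu_j$, converging
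weakly$^*$ to $\bu$. Then $\bu$ is feasible. Projecting the control of any $\bu'$ onto
$U_j$ and passing to the limit gives $J_\bu(\bu')\ge0$, so $\bu$ is abnormal.
\end{proof}

\begin{corol}\label{cor:H}
Assume (H1), and let the scenario be regular. Then
$d_H(\cR_c,\cR_{c'})\le L|c-c'|$ for $|c|,|c'|\le\delta_0$, where $d_H$ is the Hausdorff
distance and $d_H(\emptyset,\emptyset)=0$. Every function $\tilde\vartheta$ on $Z$ with
$\|\tilde\vartheta-\vartheta\|_\infty\le\delta\le\delta_0$ satisfies
\[
 d_H\big(\{\tilde\vartheta\le0\},\cR_0\big)\le L\delta .
\]
\end{corol}

\begin{proof}
Use \eqref{eq:lin} and
$\cR_{-\delta}\subset\{\tilde\vartheta\le0\}\subset\cR_\delta$.
\end{proof}

By Gronwall's lemma, uniform errors of size $\delta$ in $F,G,\theta,U,\varphi,g_i$
change $\vartheta$ by $O(\delta)$. In a regular scenario they thus move the region by
$O(\delta)$. Any uniform error bound for a Hamilton-Jacobi solver becomes a bound of
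the same order for the region. Checking the constraints only at times $\Delta t$ apart
moves the region by $O(\Delta t^2)$, because $t\mapsto g_i(t,q(t))$ has a bounded second
derivative.

\medskip\noindent{\bf Random disturbances.}
For an open set $I\subset(0,T)$, let $\Theta_I$ consist of the $\theta$ that vanish
outside $I$. Fix smooth $\theta_1,\theta_2,\ldots\in\Theta$ such that, for each open
interval $I$, those in $\Theta_I$ span a dense subspace of $\Theta_I$. A \emph{random
disturbance} is an almost surely convergent series
$\theta=\bar\theta+\sum_j\omega_j\theta_j$ in $\Theta$, where $\bar\theta$ is fixed and
the $\omega_j$ are independent real random variables with densities.

\begin{theorem}\label{th:A}
Assume (H1)--(H4). For every random disturbance, the probability that
$\theta\in\Theta_0$ and the scenario is not regular is zero. In particular, the regular
$\theta\in\Theta_0$ form an open set, which contains arbitrarily $C^\infty$-small
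perturbations of every $\bar\theta\in\Theta_0$.
\end{theorem}

The second sentence follows from the first by taking the $\omega_j$ uniform on rapidly
shrinking intervals. For boxes, the corresponding statement is false.

\begin{theorem}\label{th:B}
Consider the car \eqref{eq:car} with $U=[-1,1]^2$, $T=1/2$, $\theta=0$, no target
($\varphi=-1$), and the constraints
\begin{equation}\label{eq:wedge}
 g_\pm(t,x,y)=\pm y-\kappa(t-x)\le0 .
\end{equation}
There are $\kappa>0$, a nonempty open set $O$ of states satisfying both constraints
strictly at $t=0$, and a $C^\infty$-neighborhood of $(F,G,g_+,g_-)$ with the following
property. Every scenario satisfying (H1), with data in this neighborhood and
$Z=\{z_0\}\subset O$, has an abnormal maneuver. In particular \eqref{eq:lin} fails for
all of them.
\end{theorem}

The unperturbed scenario satisfies (H1)--(H3) and $0\in\Theta_0$. Small smooth
$\theta$, small safety margins and small changes of the control bounds can be absorbed
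into $(F,G,g_\pm)$, so none of them restores regularity.

\section{Round control sets: proof of Theorem \ref{th:A}}

We cut an abnormal trajectory into finitely many pieces of two kinds. Pieces of the
first kind may have any contact set, but they are short enough to be optimal up to a
quadratic error. Pieces of the second kind follow a smooth Hamiltonian flow, which
$\theta$ can steer. A dimension count then applies.

Assume (H1)--(H4). In Sections 4.1 and 4.2 we fix an abnormal maneuver along which $G$
has rank $d$, and we put $\mu=\sum_i\mu_i$.

\subsection{Short arcs}
At every time the active gradients $\nabla g_i$ are positively independent: no
nontrivial nonnegative combination vanishes. At $0$ and $T$ this follows from (H3). At
an interior time, $\sum_i\lambda_ig_i(t,q(t))$ has a maximum. So
$\sum_i\lambda_i\nabla g_i=0$ would force $\sum_i\lambda_i\partial_tg_i=0$, against (H2).

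If $p$ vanished on $(0,T)$, then so would $\mu$, and (H3) would make the multiplier
trivial. Hence $p$ is nonzero at some interior point of continuity. The set of times at
which a one-sided limit of $p$ vanishes is closed. Let $t_-<t_+$ be its nearest points
on either side, or $0$ and $T$ if there are none. We discard the multiplier outside
$[t_-,t_+]$. We also discard the atom at $t_-$ if $p(t_-+)=0$, and the atom at $t_+$ if
$p(t_+-)=0$. Then \eqref{eq:pmp} still holds, and
\begin{itemize}
\item $p(t\pm)\ne0$ for $t_-<t<t_+$;
\item $p(t_--)=0$ unless $t_-=0$, and $p(t_++)=0$ unless $t_+=T$.
\end{itemize}
An \emph{admissible arc} is a solution $\tilde z$ of \eqref{eq:dyn} on a subinterval,
with control $\tilde u$, that satisfies all $g_i\le0$. We write $\delta z=\tilde z-z$,
and similarly $\delta q$ and $\delta u$.

\begin{lemma}\label{lem:short}
For $s\in[t_-,t_+)$ there are $\eps(s),C>0$ such that $\sigma\ne0$ on $(s,s+\eps(s)]$,
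and such that
\begin{equation}\label{eq:short}
 \la p(s'-),\delta z(s')\ra-\la p(s\pm),\delta z(s)\ra\ge-C|\delta z(s')|^2
\end{equation}
for $s<s'\le s+\eps(s)$, for both signs, and for all admissible arcs on $[s,s']$ with
$|\delta z(s')|\le1$. The symmetric statement holds for $s\in(t_-,t_+]$ and
$s-\eps(s)\le s'<s$, with left side
$\la p(s\pm),\delta z(s)\ra-\la p(s'+),\delta z(s')\ra$.
\end{lemma}

\begin{proof}
The two statements are proved in the same way, so we treat the first. Let $Y(t,\tau)$
be the fundamental matrix of a linear equation $q^{(k)}=L(t)z$ with bounded $L$.
Repeated integration shows that the block of $Y(t,\tau)B$ with index $j=0,\dots,k-1$ is
\begin{equation}\label{eq:chain}
 \frac{(t-\tau)^{k-1-j}}{(k-1-j)!}\big(I+O(|t-\tau|)\big).
\end{equation}

\emph{Step 1.} We show that for some $M$ and all $\tau>s$ close to $s$,
\begin{equation}\label{eq:weight}
 0<|\sigma(t)|\le M|\sigma(\tau)|\quad(s<t\le\tau),\qquad
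 \int_{[s,\tau]}(\tau-t)^{k-1}d\mu(t)\le M|\sigma(\tau)| .
\end{equation}
Take $Y$ from the linearization along $z$. By \eqref{eq:adj},
\[
 \sigma(\tau)=(Y(s,\tau)B)^Tp(s+)
 -\sum_i\int_{(s,\tau]}(\Pi Y(t,\tau)B)^T\nabla g_i\,d\mu_i(t).
\]
Suppose $p(s+)\ne0$, and let $j$ be the index of its last nonzero block. The integrals
are $o((\tau-s)^{k-1})$. So $|\sigma(\tau)|$ is comparable to $(\tau-s)^{k-1-j}$, and
\eqref{eq:weight} follows.

Suppose $p(s+)=0$. Then $s=t_-$ and $\mu(\{s\})=0$. By positive independence, some
vector has positive scalar product with all gradients active at $s$. Testing with this
vector and using \eqref{eq:chain}, we find that $|\sigma(\tau)|$ is comparable to
$\int_{[s,\tau]}(\tau-t)^{k-1}d\mu(t)$. This integral is nondecreasing in $\tau$. It is
positive, since $p\ne0$ to the right of $s$. Again \eqref{eq:weight} follows.

\emph{Step 2.} The arcs under consideration are uniformly bounded. Since $u(t)$ is a
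minimizer, (H4) and the rank of $G$ give
$\la\sigma,G\delta u\ra\ge2c|\sigma||\delta u|^2$ with $c>0$. On the support of $\mu_i$
we have $g_i(t,\tilde q)\le0=g_i(t,q)$, so $\la\nabla g_i,\delta q\ra\le C|\delta q|^2$.
Only the last block of $f$ is nonlinear. Therefore
\begin{align}
 d\la p,\delta z\ra
 &=\la p,f(t,\tilde z,\tilde u)-f(t,z,u)-\partial_zf\,\delta z\ra dt
   -\textstyle\sum_i\la\nabla g_i,\delta q\ra d\mu_i\notag\\
 &\ge|\sigma|\big(c|\delta u|^2-C|\delta z|^2\big)dt-C|\delta q|^2d\mu ,
 \label{eq:growth}
\end{align}
where Young's inequality absorbs the term $|\sigma||\delta z||\delta u|$.

\emph{Step 3.} We have $\delta q^{(k)}=\tilde L(t)\delta z+G\delta u$ with $\tilde L$
uniformly bounded. Solving backward from $s'$ and using \eqref{eq:chain},
\begin{align*}
 |\delta z(t)|&\le C|\delta z(s')|+C\int_t^{s'}|\delta u|\,d\tau,\\
 |\delta q(t)|&\le C|\delta z(s')|+C\int_t^{s'}(\tau-t)^{k-1}|\delta u|\,d\tau .
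\end{align*}
The Cauchy-Schwarz inequality, Fubini's theorem and \eqref{eq:weight} now give
\[
 \int_s^{s'}|\sigma||\delta z|^2dt+\int_{[s,s']}|\delta q|^2d\mu
 \le C|\delta z(s')|^2+CM(s'-s)\int_s^{s'}|\sigma||\delta u|^2dt .
\]
For small $\eps(s)$ the last term is absorbed by the positive term in
\eqref{eq:growth}. Integration over $(s,s')$ or $[s,s')$ yields \eqref{eq:short}.
\end{proof}

\subsection{Arcs with a constant set of active constraints}
Every open time interval contains a smaller one on which the set of active constraints
is constant: take a neighborhood of a time at which their number is minimal. There
$\partial_tg_i=-\la\nabla g_i,\dot q\ra$ for the active $i$, so their gradients are
linearly independent by (H2).

On a still smaller interval $I=[\alpha,\beta]$, the arc lies on a smooth graph
$q=Q(t,x_0)$ on which these constraints vanish. Here $x_0=Pq$ ranges in an open ball of
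$\R^{d'}$, $P$ is a coordinate projection, and $d-d'$ is the number of active
constraints. We call $(I,P,Q)$ a \emph{chart}. One countable family of charts,
independent of $\theta$, suffices for all arcs.

With $x=(x_0,\dots,x_{k-1})=(Pq,\dots,Pq^{(k-1)})$, motions on the graph satisfy
\[
 z=\Xi(t,x),\qquad q^{(k)}=Q_x\,Pq^{(k)}+R(t,x),
\]
where $Q_x=\partial Q/\partial x_0$ and $\Xi,R$ are smooth. We work where $G(t,\Xi)$ has
rank $d$. For a value $e\in\R^d$ of the disturbance, the controls that keep the vehicle
on the graph form the affine space
\[
 \cA(t,x,e)=\{u\in\R^m:\ F+Gu+e-R\in\operatorname{range}Q_x\}.
\]
Let $D(t,x,e)$ be the minimum of $\gamma$ on $\cA$, attained at $u^*(t,x,e)$. Both are
smooth. Along the arc we have $e=Aq+b$ and $D\le0$.

\medskip\noindent{\bf Tight arcs.}
If $D=0$ on all of $I$, then $u=u^*$ almost everywhere, and we call the arc
\emph{tight}. Tight arcs will be excluded in Section~4.3.

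\medskip\noindent{\bf Hamiltonian arcs.}
Suppose the arc is not tight and $\sigma\ne0$ on $I$. Shrink $I$ so that $D<0$. Put
$\pi=(\pi_0,\dots,\pi_{k-1})=\Xi_x^Tp$, so that $\pi_{k-1}=Q_x^T\sigma$.

For almost every $t$, the nonzero linear form $\la\sigma,G\,\cdot\,\ra$ attains its
minimum over $U$ at a point of $\cA$. As $\cA$ meets the interior of $U$, this form is
not constant on $\cA$. Hence $\pi_{k-1}\ne0$, and after shrinking $I$ this holds
throughout $I$. Define
\[
 h(t,x,\pi,e)=\sum_{j=0}^{k-2}\la\pi_j,x_{j+1}\ra
 +\min_{u\in\cA\cap U}\la\pi_{k-1},P(F+Gu+e)\ra .
\]
On the open set $\{D<0,\ \pi_{k-1}\ne0\}$, we minimize a nonconstant affine function on
a round subset of $\cA$. So $h$ is smooth there, by the implicit function theorem. Let
$h^\theta(t,x,\pi)=h(t,x,\pi,AQ+b)$.

\begin{lemma}\label{lem:flow}
$(i)$ On $I$ we have $\dot x=\partial_\pi h^\theta$ and $\dot\pi=-\partial_xh^\theta$.

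$(ii)$ Let $\Phi^\theta$ be the flow of this system from $\alpha$ to $\beta$, within
$\{D<0,\ \pi_{k-1}\ne0\}$. It is $C^1$ in the initial value and $\theta$, and it commutes
with positive scalings of $\pi$. At every point, its derivative in $\theta$ maps
$\Theta_{(\alpha,\beta)}$ onto $\R^{2kd'}$.
\end{lemma}

\begin{proof}
$(i)$ For $u\in\cA$ we have $f=\Xi_t+\Xi_x\dot x$, where $\dot x$ is the velocity
produced by $u$. Thus $u(t)$ is the minimizer in $h$, which gives the first equation.
Moreover, for all $\tilde x$ near $x(t)$,
\[
 h^\theta\big(t,\tilde x,\Xi_x(t,\tilde x)^Tp\big)+\la p,\Xi_t(t,\tilde x)\ra
 \ge\min_{u\in U}\la p,f(t,\Xi(t,\tilde x),u)\ra ,
\]
because the left side is the minimum over $\cA\cap U$. Equality holds at $x(t)$. Both
sides are differentiable there, the minimizers being unique. Equating gradients,
\[
 \partial_xh^\theta+\big(\tfrac{d}{dt}\Xi_x\big)^Tp=\Xi_x^T\partial_zf^Tp .
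\]
Since $\Xi_x^T\Pi^T\nabla g_i=0$ for the active $i$, the second equation follows from
\eqref{eq:adj}.

$(ii)$ Differentiability is standard, and $h$ is positively homogeneous of degree one
in $\pi$. Put $\varsigma(t,x,\pi)=\partial_eh(t,x,\pi,AQ+b)$. Adding an element of the
range of $Q_x$ to $e$ does not change $\cA$. Hence
\begin{equation}\label{eq:vs}
 Q_x^T\varsigma=\pi_{k-1}
\end{equation}
identically, and $\varsigma\ne0$. A variation $(\delta A,\delta b)$ changes $h^\theta$
to first order by $\la\varsigma,\delta A\,Q+\delta b\ra$.

If the derivative is not onto, there is a nonzero solution $(\hat x,\hat\pi)$ of the
linearized system whose final value is symplectically orthogonal to the image. By
variation of constants,
\[
 \int_\alpha^\beta\Big(\la\varsigma,\delta A\,Q_x\hat x_0\ra
 +\la d\varsigma(\hat x,\hat\pi),\delta A\,Q+\delta b\ra\Big)dt=0
\]
for all $(\delta A,\delta b)\in\Theta_{(\alpha,\beta)}$. Varying $\delta b$ gives
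$d\varsigma(\hat x,\hat\pi)=0$. Varying $\delta A$ then gives $\hat x_0=0$, since
symmetric matrices send $\varsigma$ to any prescribed vector. Differentiating in time,
$\hat x=0$. Now \eqref{eq:vs} gives $\hat\pi_{k-1}=0$. The linearized adjoint equations
reduce to $\frac{d}{dt}\hat\pi_j=-\hat\pi_{j-1}$ for $j\ge1$. So $\hat\pi=0$, a
contradiction.
\end{proof}

\subsection{The dimension count}
Call a set \emph{$s$-rectifiable} if it is covered by countably many Lipschitz images
of subsets of $\R^s$. For any $\Gamma\subset\R^s$, its proximal normal bundle is
\[
 \mathcal N(\Gamma)=\{(y,\nu):\ y\in\Gamma,\ \exists C\ \forall y'\in\Gamma:\
 \la\nu,y'-y\ra\le C|y'-y|^2\}.
\]
It suffices to check the inequality for $y'$ near $y$. This bundle is $s$-rectifiable.
Indeed, two pairs with the same integer $C\ge1$ satisfy
$\la\nu-\nu',y-y'\ra\ge-2C|y-y'|^2$, so on such pairs the map $(y,\nu)\mapsto\nu+3Cy$
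has a Lipschitz inverse.

\begin{lemma}\label{lem:count}
Let $I$ be a finite union of open subintervals of $(0,T)$. Let
$\Lambda(\theta)\subset\R^K$ be $s$-rectifiable sets with Borel graph, unchanged when an
element of $\Theta_I$ is added to $\theta$. Let $\Psi$ be a $C^1$ map from an open
subset of $\R^K\times\Theta$ to $\R^s$, with $\partial_\theta\Psi(\Theta_I)=\R^s$ at
each zero. Consider the problem
\[
 \xi\in\Lambda(\theta),\qquad\Psi(\xi,\theta)=0 .
\]
Suppose that, for each $\theta$, every neighborhood of a solution contains uncountably
many solutions. Then for a random disturbance there is almost surely no solution.
\end{lemma}

\begin{proof}
Let $V$ be spanned by $s$ of the $\theta_j$ that lie in $\Theta_I$, and let $O_V$ be the
open set where $\partial_\theta\Psi:V\to\R^s$ is invertible. The countably many $O_V$
cover the zeros of $\Psi$. The set $\Theta^V$ of all $\theta$ having a solution in $O_V$
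is a projection of a Borel set, hence universally measurable.

Fix $\theta'$ and consider $\theta=\theta'+v$ with $v\in V$. Then $\Lambda$ does not
depend on $v$. By the implicit function theorem, the zeros in $O_V$ lie on countably
many Lipschitz graphs $v=v(\xi)$. Composing these with the parametrizations of $\Lambda$
gives countably many Lipschitz maps from subsets of $\R^s$ to $V$. By the area formula,
almost every $v$ has only countably many preimages under them. By assumption, such a $v$
has no solution in $O_V$. So $\Theta^V$ is Lebesgue null in every translate of $V$, and
Fubini's theorem shows that it has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}]
\emph{Step 1: almost surely there is no tight arc.} Fix a chart and $s=kd'+1$ distinct
times $t_l\in(\alpha,\beta)$. Solve the equation for $x$ with $u=u^*$. Let
$\Psi\in\R^s$ list the values of $D$ at the times $t_l$, as a function of $x(\alpha)$,
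of $\theta$, and of one dummy real variable. A tight arc gives a zero of $\Psi$.

Where $D=0$ we have $\nabla\gamma(u^*)\ne0$. Adding $\lambda G\nabla\gamma(u^*)$ to $e$
translates $\cA$ by $-\lambda\nabla\gamma(u^*)$, so $\partial_eD\ne0$. A narrow bump
$\delta b$ at $t_l$ therefore changes the $l$-th component of $\Psi$ at a fixed rate,
while its effect through $x$ is $O(\|\delta b\|_{L^1})$. Thus $\partial_\theta\Psi$ is
onto. Lemma~\ref{lem:count} applies with $\Lambda=\R^s$, since the dummy variable
provides lines of solutions.

\emph{Step 2: cutting the trajectory.} Let $\theta\in\Theta_0$ have no tight arc, and
suppose there is an abnormal maneuver. There are times $t_-=s_0<\dots<s_N=t_+$ with
\[
 s_j-s_{j-1}<\eps(s_{j-1})+\eps(s_j).
\]
Indeed, the supremum of the points reached from $t_-$ by such chains is itself reached,
and it cannot be smaller than $t_+$. By Section~4.2 we can choose a Hamiltonian arc on
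an interval $[\alpha_j,\beta_j]\subset(s_{j-1},s_j)$ that lies within $\eps(s_{j-1})$ of
$s_{j-1}$ and within $\eps(s_j)$ of $s_j$. There are countably many finite lists of
charts, so we may fix the list. Let $I=\bigcup_j(\alpha_j,\beta_j)$ and
$s=2k\sum_jd_j'$.

Let $\Gamma(\theta)\subset\R^s$ be the set of all $y=(x_j^\alpha,x_j^\beta)_{j\le N}$ for
which there are admissible arcs on the $N+1$ components of $[0,T]\setminus I$, starting
in $Z$ at time $0$, ending in $\Omega$ at time $T$, and taking the values
$\Xi_j(\alpha_j,x_j^\alpha)$ and $\Xi_j(\beta_j,x_j^\beta)$ at $\alpha_j$ and $\beta_j$.
This set depends only on the values of $\theta$ outside $I$.

By weak$^*$ compactness, the graph of $\Gamma$ is a countable union of closed sets. For
fixed $C$, the same is true of the set of $(\theta,y,\nu)$ that violate the proximal
inequality, since it is a projection along the $\sigma$-compact variable $y'$. Hence
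$\Lambda(\theta)=\mathcal N(\Gamma(\theta))$ has a Borel graph.

\emph{Step 3: the multiplier is a proximal normal.} The abnormal trajectory defines a
point $y\in\Gamma(\theta)$. For $y'\in\Gamma(\theta)$ near $y$, add the inequalities of
Lemma~\ref{lem:short} on all intervals $[s_{j-1},\alpha_j]$ and $[\beta_j,s_j]$. The
terms at $s_1,\dots,s_{N-1}$ cancel. At the two ends, convexity of $Z$ and $\Omega$ gives
$\la p(t_--),\delta z(t_-)\ra\ge0\ge\la p(t_++),\delta z(t_+)\ra$. At $\alpha_j$ and
$\beta_j$ we have $\delta z=\Xi_x\delta x+O(|\delta x|^2)$. We obtain
\[
 (y,\nu)\in\Lambda(\theta)\qquad\text{for}\quad
 \nu=(\nu_j^\alpha,\nu_j^\beta)_j=\big(-\pi(\alpha_j),\pi(\beta_j)\big)_j .
\]

\emph{Step 4: conclusion.} By Lemma~\ref{lem:flow}$(i)$, this pair is a zero of
\[
 \Psi(y,\nu,\theta)=\Big(\Phi_j^\theta(x_j^\alpha,-\nu_j^\alpha)
 -(x_j^\beta,\nu_j^\beta)\Big)_{j\le N}\in\R^s .
\]
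The intervals are disjoint, so Lemma~\ref{lem:flow}$(ii)$ gives
$\partial_\theta\Psi(\Theta_I)=\R^s$. Every solution has $\nu\ne0$ and lies on the ray of
solutions $(y,\lambda\nu)$, $\lambda>0$. By Lemma~\ref{lem:count}, almost surely there
is none.
\end{proof}

\section{A scenario with box controls: proof of Theorem \ref{th:B}}

The constraints \eqref{eq:wedge} describe a narrow wedge whose tip moves at speed $1$.
The car enters it slightly faster, brakes fully, and loses further distance by steering
left and right. We construct a maneuver that touches the two sides alternately and
reaches the tip after infinitely many contacts. Between two contacts we allow two
different numbers of steering switches. This choice is what absorbs perturbations of the
data. Auxiliary notation in this section is independent of Section~4.

\subsection{Rescaling at the tip}
For data near those of the theorem, the equations $g_+=g_-=0$ define a smooth motion of
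the tip. The car can follow it with a control near $0$. Put
\[
 y=\tfrac12(g_+-g_-),\qquad s=-\kappa^{-1}\big(\chi(t)g_++(1-\chi(t))g_-\big),
\]
where $\chi(t)$ is close to $\frac12$ and is chosen so that $\ddot s$ does not depend on
$w$ when the car has the position and velocity of the tip. Then
\[
 g_+=2(1-\chi)y-\kappa s,\qquad g_-=-2\chi y-\kappa s .
\]
For $a=-1$ we have $\ddot s=a_0(t)+O(|s|+|y|+|\dot s|+|\dot y|)$, with $a_0$ close
to $1$. Near the tip we use the coordinates $(t,r,E,y,\eta)$ on $(t,z)$-space, where
\[
 r=-\dot s/a_0,\qquad\eta=\dot y,\qquad E=s-\tfrac12a_0r^2-\tfrac12r\eta^2 .
\]
A direct computation gives
\begin{equation}\label{eq:E}
 \dot E=r(\ddot s-a_0)+\tfrac12\dot a_0r^2-\tfrac12\dot r\eta^2-r\eta\dot\eta .
\end{equation}

Let $X_\pm$ be the vector fields on $(t,z)$-space for $a=-1$ and $w=\pm1$. Measure
$r,\eta,y,E$ in the units $\eps,\eps,\eps^2,\eps^3$. By \eqref{eq:E}, the fields
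$\eps X_\pm$ extend smoothly to $\eps=0$. So do the functions $g_\pm/\eps^2$ and
$\dot g_\pm/\eps$. These extensions depend continuously on the data in $C^\infty$.

For the unperturbed car, $s=t-x$, $a_0=1$ and $\ddot s=\cos\psi+\eta w$. At $\eps=0$ the
coordinate $t$ is frozen, and we obtain the \emph{limit model}
\begin{equation}\label{eq:model}
 r'=-1,\qquad y'=\eta,\qquad\eta'=w,\qquad E'=\tfrac12\eta^2,\qquad
 g_\pm=\pm y-\tfrac12\kappa r^2 .
\end{equation}

\subsection{Hops in the limit model}
Let $\Sigma_\pm=\{g_\pm=\dot g_\pm=0\}$, and let $N\ge3$ be odd. An upward \emph{hop}
goes from $\Sigma_-$ to $\Sigma_+$ with $w=+1,-1,\dots,-1$ and $N$ switches. Downward
hops are the mirror images. We do not yet require the constraints to hold during a hop.

In \eqref{eq:model}, let $r$ decrease from $1$ to $\rho$ during an upward hop. Then
$\eta$ is a sawtooth from $\kappa$ to $-\kappa\rho$ with corner values
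$\eta_1,\dots,\eta_N$. Put $P_l=\sum_j(-1)^{j-1}\eta_j^l$. The conditions on the duration
and on the lateral displacement are
\begin{equation}\label{eq:land}
 2P_1=(1+\kappa)(1-\rho),\qquad2P_2=\kappa(1+\kappa)(1+\rho^2).
\end{equation}
The coordinate $E$ increases by $S=\frac13P_3-\frac16\kappa^3(1-\rho^3)$. So the hop
changes the scale-free quantity $W=-E/r^3$ into $(W-S)/\rho^3$.

Call a hop \emph{even} if $\eta_j=\beta+(-1)^{j-1}\tau$ with $\tau>0$. At an even hop
$dP_1$ and $dP_2$ are independent, so nearby hops form a manifold. The function
$\frac13P_3-\beta P_2-(\tau^2-\beta^2)P_1$ has gradient $0$ and Hessian $2\tau I$ there.
Hence an even hop is a strict local minimum of $S$ among hops with the same $\rho$.

\begin{lemma}\label{lem:hops}
There are $\kappa>0$ and compact sets $K_0,K_1$ in two manifolds of hops, on which
$\rho\in[0.8,0.9]$, with the following properties. The maps
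\[
 M_i(W)=\max_{K_i}\ (W-S)/\rho^3,\qquad i=0,1,
\]
have fixed points $\Wl$ and $\Wu$ respectively, and $\Wl<\Wu$. For $W\in[\Wl,\Wu]$ every
maximizer is interior to $K_i$ and is an even hop with $\beta>\kappa$ and
$\tau>\beta+\kappa$.
\end{lemma}

\begin{proof}
Write $\nu=N\kappa$, $\beta=\kappa\hat\beta$ and $\tau=\kappa\hat\tau$. For even hops,
\eqref{eq:land} becomes
\[
 \kappa\hat\beta+\nu\hat\tau=\tfrac12(1+\kappa)(1-\rho),\qquad
 \kappa(\hat\beta^2+\hat\tau^2)+2\nu\hat\beta\hat\tau=\tfrac12(1+\kappa)(1+\rho^2),
\]
and $P_3/\kappa^2=\kappa(\hat\beta^3+3\hat\beta\hat\tau^2)
+\nu(3\hat\beta^2\hat\tau+\hat\tau^3)$. By the implicit function theorem,
$\hat\beta$, $\hat\tau$ and $\hat S=S/\kappa^2$ are smooth in $(\rho,\nu,\kappa)$ near
$\kappa=0$. At $\kappa=0$,
\[
 \hat\tau=\frac{1-\rho}{2\nu},\qquad\hat\beta=\frac{1+\rho^2}{2(1-\rho)},\qquad
 \frac{\hat S}{1-\rho^3}=\frac{\hat\beta^2/2+\hat\tau^2/6}{1+\rho+\rho^2}=:\phi(\rho).
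\]
Take $\nu=1/220$. On $[0.8,0.9]$ we have $4.1\le\hat\beta\le9.05$, $\hat\tau\ge11$ and
$\partial_\nu\hat S<0$. Moreover
\[
 \phi(0.8)>36,\qquad\phi(0.88)<22<\phi(0.9).
\]
So the minimum $\phi_*$ of $\phi$ on this interval is attained only in its interior.

Let $N$ be large and odd, and put $\kappa=1/(220N)$. Let $K_0$ and $K_1$ be thin closed
tubes around the even hops with $N+2$ and $N$ switches, for $\rho\in[0.8,0.9]$. We take
them so thin that the even hop is the only minimizer of $S$ for each $\rho$. The fixed
point of $M_i$ is $\min_{K_i}S/(1-\rho^3)$. Since $\partial_\nu\hat S<0$, we get
$\Wl<\Wu$.

As $N\to\infty$, both $\Wl/\kappa^2$ and $\Wu/\kappa^2$ tend to $\phi_*$. For
$W\in[\Wl,\Wu]$, the restriction of $\kappa^{-2}(W-S)/\rho^3$ to even hops therefore
tends uniformly to $\phi_*+(\rho^{-3}-1)(\phi_*-\phi(\rho))$. This function has its
maximum only in the interior. The lemma follows for large $N$.
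\end{proof}

We need two properties of these maximizers.

\medskip\noindent{\bf They stay inside the wedge.}
The function $\varsigma=\frac w2\big(\tau^2-(\eta-\beta)^2\big)$ is continuous, with
$\varsigma'=\beta-\eta$ and $|\varsigma|\le\tau^2/2$. At time $h$ after the start,
\[
 -g_-=(\beta-\kappa)h+\tfrac12\kappa h^2+\varsigma(0)-\varsigma(h)
 \ge(\beta-\kappa)\big(h-\tfrac12(\beta-\kappa)\big).
\]
This is positive after the first arc, which lasts $\beta+\tau-\kappa$. On the first arc,
$-g_-=\frac12(1+\kappa)h^2$. The same argument backward from the end, with
$\beta+\kappa\rho$ in place of $\beta-\kappa$, applies to $g_+$. So the only contacts are
at the two ends, where $g_\pm''=-(1+\kappa)$.

\medskip\noindent{\bf Their covectors have the right signs.}
Let $\bp=-dE+p_r\,dr+p_y\,dy+p_\eta\,d\eta$ solve the adjoint equation of
\eqref{eq:model} along the hop and annihilate the velocity on each arc. Then $p_r$ and
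$p_y$ are constant, and $p_\eta w=\frac12\eta^2-p_y\eta+p_r$. Continuity of $p_\eta$
forces this expression to vanish at $\eta=\beta\pm\tau$. Hence
\begin{equation}\label{eq:cov}
 p_y=\beta>0,\qquad p_\eta=-\varsigma .
\end{equation}
Since $\tau>\beta+\kappa$, we have $p_\eta w<0$ on the closed hop except at the switches,
where $p_\eta$ has simple zeros. For downward hops, $p_y<0$.

\subsection{Choice of the hops}
We return to the perturbed car. On $\Sigma_\pm$ use the coordinates $\xi=(\log r,t,W)$.
Rescale with $\eps$ equal to the value of $r$ at the start of a hop. The landing
conditions \eqref{eq:land} are nondegenerate, so each $\lambda\in K_i$ continues to a hop
of the car. We obtain maps $\xi\mapsto H_i(\xi,\lambda)$ from one section to the other;
the direction is suppressed in the notation.

Let $\delta>0$. Suppose that $r$ and $t$ are small, $W\in[\Wl,\Wu]$, and the data are
close enough to the unperturbed ones. Then $H_i$ is $\delta$-close in $C^1$ to
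\begin{equation}\label{eq:H}
 (\xi,\lambda)\mapsto\big(\log r+\log\rho,\ t,\ (W-S)/\rho^3\big).
\end{equation}
Along successive hops $r$ decreases geometrically, and a hop lasts $O(r)$. Thus $r$ and
$t$ remain small.

Let $l=\Wu-\Wl$ and $I'=[\Wl+l/50,\ \Wu-l/50]$. The first hop need not start exactly on
$\Sigma_-$. We take any initial state, at $t=0$, for which $r>0$ is small, $W$ is interior
to $I'$, and $g_-/r^2$ and $\dot g_-/r$ are negative and so small that the approximation
\eqref{eq:H} still holds. These conditions are open in the data and in $z_0$ jointly.
They provide the set $O$ and the neighborhood in the theorem.

We now choose the types $i_0,i_1,\ldots\in\{0,1\}$ of the hops. Given
$i_0,\dots,i_{j-1}$, let $W_j^*$ be the largest value of $W$ reachable by $j$ hops of
these types, each starting with $W\in[\Wl,\Wu]$. Take $i_j=0$ if $W_j^*\le\Wl+l/2$, and
$i_j=1$ otherwise. If $W_j^*\in I'$, monotonicity of $M_i$ gives
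\begin{equation}\label{eq:rec}
 |W_{j+1}^*-M_{i_j}(W_j^*)|\le\delta .
\end{equation}
The slopes of $M_i$ lie between $0.9^{-3}>4/3$ and $0.8^{-3}<1.96$. So $M_0$ maps the lower
half of $I'$, and $M_1$ the upper half, into the interior of $I'$. For small $\delta$,
induction shows that $W_j^*\in I'$ for all $j$.

Fix $n'$, and take $\lambda_0,\dots,\lambda_{n'-1}$ realizing $W_{n'}^*$, with
intermediate states $\xi_j$ and values $W_j$. The deficits $d_j=W_j^*-W_j\ge0$ satisfy
$d_{n'}=0$ and, by \eqref{eq:rec}, $\frac43d_j\le d_{j+1}+2\delta$. Hence $d_j\le6\delta$.
It follows that $W_j$ is interior to $[\Wl,\Wu]$, and that $\lambda_j$ attains
$M_{i_j}(W_j)$ up to $8\delta$. By compactness, the distance from $\lambda_j$ to the
maximizers of Lemma~\ref{lem:hops} tends to $0$ with $\delta$, uniformly in $j$ and $n'$.

For small $\delta$ the maximum is therefore interior. Put $\ell_{n'}=dW$ and pull this
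covector back along the hops. Then
\begin{equation}\label{eq:stat}
 \ell_j=\ell_{j+1}\circ\partial_\xi H_{i_j}\quad(j\ge1),\qquad
 \ell_{j+1}\circ\partial_\lambda H_{i_j}=0\quad(j\ge0).
\end{equation}
The $\xi$-derivative of \eqref{eq:H} is $\operatorname{diag}(1,1,\rho^{-3})$. So each
pull-back contracts the ratios of the other components to the $dW$ component by
$\rho^3$, up to an error $O(\delta)$. Consequently every $\ell_j$ is a positive multiple
of $dW+O(\delta)$, uniformly in $j$ and $n'$.

Normalize $|\ell_1|=1$, let $n'\to\infty$, and extract a diagonal subsequence. We obtain
an infinite sequence of hops, all close to maximizers, with covectors of this form
satisfying \eqref{eq:stat}.

These hops satisfy the constraints. Away from the two contacts this follows from the
strict inequalities in the limit model. Near a contact it follows from $\ddot g_\pm<0$
and, for the first hop, from $g_-<0$ and $\dot g_-<0$ at $t=0$. The hops accumulate at a
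time $t^*<T$, where $r=E=y=\eta=0$. After $t^*$ the car follows the tip. This is a
feasible maneuver.

\subsection{The multiplier}
Consider the endpoint of hop $j$ as a function of the durations of its arcs. The image
of its derivative is transversal to the landing section. By \eqref{eq:stat}, $\ell_{j+1}$
vanishes on the intersection of this image with the tangent space of the section. So
$\ell_{j+1}$ has a unique extension $\bp$ to $(t,z)$-space that annihilates the image.

Transport $\bp$ backward by the adjoint equation. Then $\la\bp,X_w\ra=0$ on each arc, and
for $j\ge1$ the restriction of $\bp$ to the starting section is $\ell_j$. In rescaled
coordinates, and up to a positive factor, $\bp$ is as close as we wish to the covector
\eqref{eq:cov}, in $C^1$ on each arc. In unscaled coordinates this gives
\begin{equation}\label{eq:size}
 p_E<0,\qquad|p_y|\le Cr|p_E|,\qquad|p_r|+|p_\eta|+|p_t|\le Cr^2|p_E| .
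\end{equation}
We verify \eqref{eq:pmp} for the $z$-component $p$ of $\bp$.

\emph{Steering.} The function $\la\bp,X_+-X_-\ra$ vanishes at the switches. After
normalization it is piecewise $C^1$-close to the function $2p_\eta$ of the limit model.
Hence it has no other zeros, and its sign is that of $-w$. So $w$ is minimizing.

\emph{Braking.} By \eqref{eq:E} and \eqref{eq:size}, the coefficient of $a$ in the
Hamiltonian is $p_E\big(r\,\partial_a\ddot s+O(r^2)\big)$. It is positive, because
$\partial_a\ddot s$ is close to $-1$. So $a=-1$ is minimizing.

\emph{Contacts.} At a contact with $\{g=0\}$, where $g=g_\pm$, both one-sided values of
$\bp$ restrict to the same $\ell_j$. Hence
$\bp(t-)-\bp(t+)=\mu_j\,dg+\mu_j'\,d\dot g$. The control is the same on both sides, and
both values annihilate $X_w$. Since $\dot g=0$ and $\ddot g\ne0$, we get $\mu_j'=0$. By
\eqref{eq:cov}, $p_y$ changes from positive to negative on $\Sigma_+$, and from negative
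to positive on $\Sigma_-$. As $\partial_yg_+>0>\partial_yg_-$, this gives $\mu_j>0$.

\emph{The tip.} By \eqref{eq:size}, $|\bp|\le C|p_E|$. So $\log|p_E|$ has a bounded
derivative between contacts. Its jumps are $O(r)$ and thus summable. Therefore $p_E$ has
a finite negative limit at $t^*$, $\sum_j\mu_j<\infty$, and
\[
 \bp(t^*-)=p_E\,ds=\kappa^{-1}|p_E|\,\big(\chi\,dg_++(1-\chi)\,dg_-\big).
\]
Two positive atoms at $t^*$ cancel this covector, and we set $p=0$ afterwards.

There is no condition at $t=0$, since $Z$ is a point. The maneuver is abnormal, and
Theorem~\ref{th:B} is proved. \qed

\section{Conclusion}

For fully actuated vehicles with a round control set and position constraints in general
position, avoidance regions are Lipschitz stable for almost every force field. Uniform
errors in the data or in the value function then cause errors of the same order in the
region. With box controls, the constraint qualification behind this result can fail on an
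open set of smooth scenarios, already for the point mass car.

Three questions are left open. Theorem~\ref{th:B} concerns multipliers and the trajectory
estimate \eqref{eq:lin}; it does not decide whether the avoidance region itself is
generically stable for box controls. Theorem~\ref{th:A} does not cover constraints that
involve the velocity, such as those of a rectangular body aligned with the direction of
motion. Finally, it gives no bound on the distribution of the constant $L$, which would
be needed to choose a mesh size in advance.

\end{document}
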